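# The Cost of Overestimating the Order of Companion Filters in Data-Enabled Linear Quadratic Output Feedback Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Ni, Yang and Xu learn a continuous-time linear quadratic regulator by passing input-output data through companion filters and removing redundant directions with a QR decomposition. Their controller is optimal from the initial state of the training experiment. This paper asks how it performs from other initial states when the filter order $\nu$ overestimates the plant order $n$. The plant is minimal, the weights are positive definite, and the data are exact and of maximal rank. The auxiliary error signal is the impulse response of the filter, which is no restriction if training starts from rest.

The QR step turns out to solve a discrete-time smoothing problem for the continuous-time system matrices, and the $n$ poles $\mu_j$ of that problem decide the outcome. If all of them lie in the open left half-plane, the excess cost with Butterworth filters converges as $\nu\to\infty$. Otherwise, for each sequence of stable filters and almost every plant and scaling of the input weight, the excess cost is at least

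$$\exp\Big(\frac{4\nu}{\pi}\max_j\operatorname{Re}\int_0^{\mu_j}\frac{\arctan t}{t}\,dt-o(\nu)\Big).$$

Butterworth filters with unit cutoff attain this rate, and the complex stability radius decays at half the rate. For unstable first-order plants these conclusions hold with no exceptional set.

## 1 Introduction

When the state of a linear system is not measured and its matrices are unknown, a bank of input-output filters can serve as a substitute state for the linear quadratic regulator (LQR). The filter state is redundant, so the data determine a feedback gain only on a subspace. An implemented controller must also act outside that subspace, which the filter state leaves when the plant is restarted or disturbed.

Such filters go back to Kreisselmeier [2]. Rizvi and Lin [3] used them for policy and value iteration, and Bosso et al. [4] for stabilization. Xie, Ni, Yang and Xu [1] include a replica of the observation error and project the filter state orthogonally onto the span of the data. They obtain exact optimality from the training initial state. They also note that their algorithms do not need the plant order, although their analysis takes the filter order equal to it.

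Redundancy in multi-output problems is also treated in [5, 6]. The work in [7] shows that the implemented control approaches the optimal law exponentially, and [8] proves decay of the associated cost gap. It is observed in [9] that a learned read-out need not be the one supplied by an observer. Overmodeled filters are studied for identification in [10]. To my knowledge, none of these works determines how the projected controller behaves as the order grows, or which filter poles are then best.

This paper therefore examines three issues, in Sections 3, 4.1 and 4.2 respectively:

- Which observer does the QR step select?
- For which plants can the order be overestimated without limit at bounded cost?
- For the other plants, how much can the choice of filter poles help?

The main contributions, under Assumptions 2.1 and 2.2 and for the filters (3), are as follows.

- An exact formula is given for the selected observer, for every order $\nu\ge n$ and every stable filter (Theorem 3.2). It involves two discrete-time Riccati equations, although the plant is never discretized.
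- If all poles of those equations lie in the open left half-plane, the excess cost converges with Butterworth filters (Theorem 4.1). If one lies in the open right half-plane, the estimation error grows exponentially for all filters whose poles stay in a fixed annulus. If one is real and positive, it does so for all stable filters (Theorem 4.5).
- The best exponential rate is found for the excess cost and the stability radius. For almost every plant and scaling of the input weight, a given filter sequence cannot improve on the rate of the unit Butterworth sequence (Theorem 4.6).

Three classical ideas are used. Orthogonal projection onto a set of trajectories is errors-in-variables smoothing [11]. Finite-horizon optimal trajectories split into forward and backward Riccati modes [12]. Right half-plane constraints give performance limits through Poisson integrals [13].

**Notation.** $\mathbb C_+$ is the open right half-plane, $\|\cdot\|$ is the Euclidean or spectral norm, and $v^*$ is the conjugate transpose. A hat denotes the Laplace transform. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken on the imaginary axis, with measure $d\omega/2\pi$. The vector of ones is $\mathbf 1$, and $\log^+t=\max(\log t,0)$. Positive constants $c$ may change between lines. They may depend on the problem, but not on the filter or its order.

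## 2 Problem Formulation and Preliminaries

This section defines the learned controller and collects the facts used later.

### 2.1 Problem Formulation

Consider

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ y\in\mathbb R^p,\tag{1}$$

with cost

$$J=\int_0^\infty\big(y^\top Qy+\rho\,u^\top Ru\big)\,dt,\qquad\rho>0.\tag{2}$$

**Assumption 2.1.** The pair $(A,B)$ is controllable, $(A,C)$ is observable, and $Q,R\succ0$.

Let $P$ be the stabilizing solution of the Riccati equation of (1)–(2). The optimal state feedback is $u=-Kx$, where $K=K_\rho=(\rho R)^{-1}B^\top P$.

A *filter of order* $\nu\ge n$ is a real monic Hurwitz polynomial $\Lambda(s)=\sum_{k=0}^\nu a_ks^k$. Its reversal is $\Lambda^\#(s)=s^\nu\Lambda(1/s)$. The substitute state is $\eta=(w_k,z_k)_{0\le k<\nu}$, where

$$\hat w_k=\frac{s^k}{\Lambda(s)}\begin{bmatrix}\hat u\\1\end{bmatrix},\qquad\hat z_k=\frac{s^k}{\Lambda(s)}\hat y.\tag{3}$$

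Thus $\dot w_k=w_{k+1}$ and $\dot z_k=z_{k+1}$, with

$$w_\nu:=\begin{bmatrix}u\\0\end{bmatrix}-\sum_{k<\nu}a_kw_k,\qquad z_\nu:=y-\sum_{k<\nu}a_kz_k.\tag{4}$$

We abbreviate these equations as $\dot\eta=\mathcal A_s\eta+\mathcal B^uu+\mathcal B^yy$. The last entries $\epsilon_k$ of the vectors $w_k$ form the error replica. For $\nu=n$, this is the substitute state of [1] up to a permutation, with $A_\epsilon=A_s$ and $\eta_0^\epsilon=b_s$ in the notation used there.

A training experiment starts at the plant state $x_0$ and records $E_0=[\eta(t_1),\dots,\eta(t_T)]$.

**Assumption 2.2.** The data are exact, and $\operatorname{rank}E_0=(m+1)\nu+n$.

Lemma 3.1 shows that this rank is maximal and attainable. The QR step gives a matrix $F_1$ whose rows are an orthonormal basis of $\operatorname{im}E_0$. The algorithms of [1] seek the optimal stabilizing gain $K_\phi$ for the state $\phi=F_1\eta$. The *learned controller* consists of (3) and

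$$u=-K_\phi F_1\eta.\tag{5}$$

Let $J_\Lambda(x)$ be its cost when the plant starts at $x$. Define the *excess cost*

$$\mathcal J(\Lambda)=\max_{\|d\|=1}\big[J_\Lambda(x_0+d)-(x_0+d)^\top P(x_0+d)\big].$$

The *stability radius* $r(\Lambda)$ is the least norm of a complex perturbation of $A$ for which the closed loop is not Hurwitz.

**Problem 2.3.** For a fixed plant, determine how small $\mathcal J(\Lambda)$ and $1/r(\Lambda)$ can be kept as $\nu\to\infty$.

### 2.2 Discrete-Time Riccati Equations

Put $B_e=[B,x_0]$ and $W=B_eB_e^\top$, and consider

$$X=C^\top C+A^\top X(I+WX)^{-1}A,\qquad Y=W+AY(I+C^\top CY)^{-1}A^\top.\tag{6}$$

We use the following standard facts [14]. If $(A,B_e,C)$ is stabilizable and detectable in discrete time, these equations have unique positive semidefinite solutions. The matrices $(I+WX)^{-1}A$ and $(I+C^\top CY)^{-1}A^\top$ are then Schur stable. Under Assumption 2.1, $X,Y\succ0$. By the implicit function theorem, stabilizing Riccati solutions depend real-analytically on the coefficients, in both discrete and continuous time.

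Define

$$M_1=X(I+WX)^{-1}AX^{-1},\qquad M_2=(I+C^\top CY)^{-1}A^\top,\qquad H=X^{-1}+Y,$$

$$L(s)=\begin{bmatrix}sI-A&sW\\-C^\top C&I-sA^\top\end{bmatrix},\qquad\begin{bmatrix}\Psi_\infty(s)\\Z(s)\end{bmatrix}=L(s)^{-1}\begin{bmatrix}I\\0\end{bmatrix}.\tag{7}$$

**Lemma 2.4.** The following assertions hold.

(a) $M_1^\top H=HM_2$. Hence $M_1$ and $M_2$ have the same eigenvalues $\mu_1,\dots,\mu_n$, all in the open unit disc.

(b) $\det L(s)$ is a nonzero constant times $\prod_j(s-\mu_j)(1-\mu_js)$. If no $\mu_j$ lies on the imaginary axis, then $\Psi_\infty$ and $Z$ are strictly proper and have no poles on that axis.

(c) No nonzero constant row vector annihilates $Z(s)$ identically.

*Proof.* The definitions and (6) give

$$\begin{aligned}(X^{-1}+W)M_1&=AX^{-1},&A^\top M_1&=I-C^\top CX^{-1},\\(I+C^\top CY)M_2&=A^\top,&AYM_2&=Y-W.\end{aligned}\tag{8}$$

Since $H=(X^{-1}+W)+AYM_2$,

$$M_1^\top H=X^{-1}A^\top+(I-X^{-1}C^\top C)YM_2=HM_2,$$

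which proves (a). The same identities give

$$L(s)\begin{bmatrix}X^{-1}&-Y\\I&I\end{bmatrix}=\begin{bmatrix}X^{-1}+W&A\\-A^\top&Y^{-1}+C^\top C\end{bmatrix}\begin{bmatrix}sI-M_1&0\\0&Y(I-sM_2)\end{bmatrix}.$$

The constant matrix on the left is invertible because $H\succ0$. The one on the right has positive definite symmetric part. This proves the determinant formula. If no $\mu_j$ is zero, then $A$ and the leading coefficient of $L$ are invertible, and (b) follows.

Finally, $Z=(I-sA^\top)^{-1}C^\top C\Psi_\infty$, and the first block row of (7) then shows that $\Psi_\infty$ is invertible as a rational matrix. A row annihilating $Z$ therefore annihilates every $(A^\top)^kC^\top$. It vanishes by observability. ∎

We call $\mu_1,\dots,\mu_n$ the *smoother poles*. They depend on $(A,B,C,x_0)$, but not on the filter or the cost weights.

### 2.3 Butterworth Polynomials

The unit Butterworth filter is

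$$\beta_\nu(s)=\prod_{k=1}^\nu\big(1+s\,e^{i(2k-1-\nu)\pi/(2\nu)}\big).$$

It satisfies $\beta_\nu^\#=\beta_\nu$ and $|\beta_\nu(i\omega)|^2=1+\omega^{2\nu}$. By convergence of Riemann sums, locally uniformly for $|s|<1$,

$$\frac1\nu\log|\beta_\nu(s)|\longrightarrow g(s):=\frac1\pi\int_{-\pi/2}^{\pi/2}\log|1+se^{i\vartheta}|\,d\vartheta=\frac2\pi\operatorname{Re}\int_0^s\frac{\arctan t}{t}\,dt.\tag{9}$$

The last equality follows by integrating the series of the logarithm term by term.

Let $\mathcal P$ be the Poisson extension of $\log^+|\omega|$ to $\mathbb C_+$. The function $\log|\beta_\nu|$ is the Poisson extension of its boundary values, and these differ from $\nu\log^+|\omega|$ by at most $\frac12\log2$. Consequently,

$$\mathcal P(s)=g(\mu)+\log^+|s|\qquad\text{for }s\in\{\mu,1/\mu\},\quad\mu\in\mathbb C_+,\ |\mu|<1.\tag{10}$$

Since $\mathcal P>0$ and $g$ is odd and continuous, $g(\mu)$ has the sign of $\operatorname{Re}\mu$. Put

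$$g_*=\max_jg(\mu_j).$$

## 3 The Observer Selected by the QR Projection

This section identifies the span of the data and computes the action of (5) outside it. Assumptions 2.1 and 2.2 remain in force.

### 3.1 Data Characteristics of the Substitute State

Let $\mathcal V$ be the space of vectors $(w_k,z_k)_{k<\nu}$ for which there are $\xi_0,\dots,\xi_\nu$ with

$$\xi_{k+1}=A\xi_k+B_ew_k,\qquad z_k=C\xi_k,\qquad0\le k<\nu.\tag{11}$$

By observability the $\xi_k$ are unique, so $\dim\mathcal V=(m+1)\nu+n$. Define a matrix $S$ by $S\eta=\sum_{k=0}^\nu a_k\xi_k$ on $\mathcal V$ and $S=0$ on $\mathcal V^\perp$.

**Lemma 3.1.** The following assertions hold.

(a) During training, $\eta(t)\in\mathcal V$ and $x(t)=S\eta(t)$. Hence $\operatorname{im}E_0=\mathcal V$.

(b) If $u$ is smooth and the entries of $u,\dot u,\dots,u^{(n+\nu-1)}$ are linearly independent on an interval, suitable sampling instants in that interval give the rank in Assumption 2.2.

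(c) The learned controller is $u=-KS\eta$.

*Proof.* For (a), put $\hat\xi_k=s^k\hat x/\Lambda$. Multiplying $(sI-A)\hat x=B\hat u+x_0$ by $s^k/\Lambda$ gives (11). Also $\sum_ka_k\xi_k=x$.

For (b), every linear functional on $\mathcal V$ has the form $f\xi_0+\sum_{k<\nu}[f_k^u,f_k^\epsilon]w_k$. Suppose that it vanishes along the trajectory on the interval. Let $a(s)=\det(sI-A)$. Applying $(a\Lambda)(d/dt)$ shows that the row polynomial

$$f\operatorname{adj}(sI-A)B+a(s)\sum_kf_k^us^k$$

annihilates $u$. Its degree is below $n+\nu$, so it is zero. Dividing by $a$ and using controllability gives $f=0$ and $f_k^u=0$. The functions $\epsilon_k$ are independent, so $f_k^\epsilon=0$. The trajectory therefore spans $\mathcal V$.

For (c), put $\mathcal A=\mathcal A_s+\mathcal B^yCS$ and take $\eta\in\mathcal V$. With $y=CS\eta$, equation (4) gives $z_\nu=C\xi_\nu$. Thus $\mathcal A\eta+\mathcal B^uu$ is the next window of a trajectory of (11). It belongs to $\mathcal V$, and

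$$S(\mathcal A\eta+\mathcal B^uu)=\sum_{k=0}^\nu a_k(A\xi_k+B_ew_k)=AS\eta+Bu.$$

The projected system has matrices $\mathcal A_F=F_1\mathcal AF_1^\top$ and $\mathcal B_F=F_1\mathcal B^u$, and output $y=CS_F\phi$ with $S_F=SF_1^\top$. The last identity gives $S_F\mathcal A_F=AS_F$ and $S_F\mathcal B_F=B$. Hence $S_F^\top PS_F$ solves the projected Riccati equation, with gain $KS_F$.

Under this gain, $S\eta$ evolves by the Hurwitz matrix $A-BK$ and drives a stable filter. The gain is therefore stabilizing, and $K_\phi F_1=KSF_1^\top F_1=KS$. ∎

### 3.2 The Estimation Error

**Theorem 3.2.** The learned controller stabilizes (1). If the plant starts at $x_0+d$, the error $e=x-S\eta$ has transform $\Psi_\Lambda(s)d$, where $\Psi_\Lambda$ is stable and strictly proper. It is given by

$$\Psi_\Lambda(s)=\Psi_\infty(s)-\frac{N_1-s^\nu N_2}{\Lambda(s)}\,Z(s),\tag{12}$$

$$\begin{aligned}N_1&=\big(X^{-1}\Lambda(M_1)+Y\Lambda^\#(M_2)M_1^\nu\big)(I-M_2^\nu M_1^\nu)^{-1},\\N_2&=\big(Y\Lambda^\#(M_2)+X^{-1}\Lambda(M_1)M_2^\nu\big)(I-M_1^\nu M_2^\nu)^{-1}.\end{aligned}\tag{13}$$

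Moreover,

$$\mathcal J(\Lambda)=\rho\max_{\|d\|=1}\|R^{1/2}K\Psi_\Lambda d\|_2^2,\qquad\frac1{r(\Lambda)}=\big\|(sI-A+BK)^{-1}(I+BK\Psi_\Lambda)\big\|_\infty.\tag{14}$$

*Proof.* From the initial state $x_0+d$, the filtered states satisfy $\xi_{k+1}=A\xi_k+B_ew_k+\epsilon_kd$. At each time, subtract the trajectory of (11) that corresponds to the orthogonal projection of $\eta$ onto $\mathcal V$. The differences $(\zeta_k,\tilde w_k)$ solve

$$\min\sum_{k<\nu}\big(\|\tilde w_k\|^2+\|C\zeta_k\|^2\big)\quad\text{subject to}\quad\zeta_{k+1}=A\zeta_k+B_e\tilde w_k+\epsilon_kd,\tag{15}$$

with $\zeta_0$ free, and $e=\sum_{k=0}^\nu a_k\zeta_k$.

The minimizer is unique by observability and is linear in the forcing. Since $\hat\epsilon_k=s^k/\Lambda$, we obtain $\hat e=\Psi_\Lambda d$, where $\Lambda\Psi_\Lambda$ is a polynomial of degree below $\nu$. For real $s$, the vector $\Lambda(s)\Psi_\Lambda(s)d$ equals $\sum_ka_k\zeta_k$ when the forcing in (15) is $s^kd$.

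For this convex problem, it suffices to find $q_0,\dots,q_\nu$ such that $\tilde w_k=-B_e^\top q_{k+1}$ and

$$\zeta_{k+1}=A\zeta_k-Wq_{k+1}+s^kd,\qquad q_k=A^\top q_{k+1}+C^\top C\zeta_k,\qquad q_0=q_\nu=0.$$

Take $s$ with $\det L(s)\ne0$. By (7) and (8), the two recursions hold for

$$\begin{aligned}\zeta_k&=s^k\Psi_\infty d+X^{-1}M_1^kb_1-YM_2^{\nu-k}b_2,\\q_k&=s^kZd+M_1^kb_1+M_2^{\nu-k}b_2,\end{aligned}$$

with arbitrary vectors $b_1,b_2$. The boundary conditions become

$$\mathcal N\begin{bmatrix}b_1\\b_2\end{bmatrix}=-\begin{bmatrix}I\\s^\nu I\end{bmatrix}Zd,\qquad\mathcal N=\begin{bmatrix}I&M_2^\nu\\M_1^\nu&I\end{bmatrix}.$$

The matrix $\mathcal N$ is invertible. Indeed, a kernel vector gives the minimizer for zero forcing, so $\zeta_k=0$, and then $q_k=0$ by backward recursion. Hence $HM_1^kb_1=HM_2^{\nu-k}b_2=0$ for all $k$, and $b_1=b_2=0$.

Summing $a_k\zeta_k$ now gives (12), with

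$$[N_1,\,-N_2]\,\mathcal N=[X^{-1}\Lambda(M_1),\,-Y\Lambda^\#(M_2)].\tag{16}$$

Solving (16) gives (13).

The error decays exponentially, and changing the initial filter state adds only another decaying term. Since $\dot x=(A-BK)x+BKe$, the closed loop is stable. Completing the square in (2) gives the first formula in (14).

The map from $d$ to the change in $\hat x$ is $(sI-A+BK)^{-1}(I+BK\Psi_\Lambda)$. This is also the transfer matrix seen by an additive perturbation of $A$. The complex stability radius is the reciprocal of its $H_\infty$ norm [15]. ∎

**Remark 3.3.** Taking $d=0$ recovers the optimality result of [1], now for every $\nu\ge n$. If $x_0=0$, the replica coordinates are unconstrained in $\mathcal V$ and $S$ ignores them. In that case every replica allowed in [1] gives the same controller.

## 4 Performance as the Filter Order Grows

This section first bounds the cost of Butterworth filters and then proves matching lower bounds.

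### 4.1 Butterworth Filters

**Theorem 4.1.** Suppose that no smoother pole lies on the imaginary axis. Then

$$\|\Psi_{\beta_\nu}-\Psi_\infty\|_2+\|\Psi_{\beta_\nu}-\Psi_\infty\|_\infty\le e^{\nu g_*+o(\nu)}.$$

In particular, the following assertions hold.

(a) If every $\mu_j$ has negative real part, then $\mathcal J(\beta_\nu)$ has a finite limit and $r(\beta_\nu)$ stays bounded away from zero.

(b) Otherwise, $\mathcal J(\beta_\nu)\le e^{2\nu g_*+o(\nu)}$ and $r(\beta_\nu)\ge e^{-\nu g_*-o(\nu)}$.

*Proof.* Apply Cauchy's formula on arbitrarily small circles around the $\mu_j$. By (9), $\|\beta_\nu(M_i)\|\le e^{\nu g_*+o(\nu)}$ for $i=1,2$. Since $M_i^\nu\to0$, equation (13) gives the same bound for $\|N_1\|+\|N_2\|$.

On the imaginary axis, $|\beta_\nu(s)|\ge\max(1,|s|^\nu)$. Thus (12) gives

$$\|\Psi_{\beta_\nu}(i\omega)-\Psi_\infty(i\omega)\|\le(\|N_1\|+\|N_2\|)\,\|Z(i\omega)\|.$$

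Both $Z$ and $\Psi_\infty$ belong to $L_2\cap L_\infty$ by Lemma 2.4(b). This proves the estimate, and (14) gives (a) and (b). ∎

### 4.2 Arbitrary Filters

Fix a sequence of filters $\Lambda=\Lambda_\nu$, one of each order $\nu\ge n$. Their poles may approach the imaginary axis or infinity. The dependence of $N_1,N_2$ on $\nu$ is suppressed.

Two cancellations could hide the growth in (12): one between the terms of (13), and one on multiplication by $K$. The next two lemmas show that both are exceptional.

**Lemma 4.2.** For a smoother pole $\mu\in\mathbb C_+$, consider the property

$$\|N_1\|\ge e^{-o(\nu)}|\Lambda(\mu)|,\qquad\|N_2\|\ge e^{-o(\nu)}|\Lambda^\#(\mu)|.\tag{17}$$

(a) If $\mu$ is real, then (17) holds.

(b) Fix $x_0$. For almost every $(A,B,C)$, no smoother pole lies on the imaginary axis, and (17) holds at every smoother pole in $\mathbb C_+$.

*Proof.* The matrices

$$G_1=HY^{-1}X^{-1}=X^{-1}+X^{-1}Y^{-1}X^{-1},\qquad G_2=HXY=Y+YXY$$

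are positive definite. For $i=1,2$, take an eigenvector $v$ of $M_i$ for $\mu$ and put $\sigma_i=v^*G_iv/v^*Hv>0$.

Clear the inverses in (13). Multiply the first equation on the left by $v^*HY^{-1}$ and the second by $v^*HX$. Multiply each on the right by its eigenvector $v$. Lemma 2.4(a) gives

$$\|N_1\|\ge c\,\big|\sigma_1\Lambda(\mu)+\mu^\nu\overline{\Lambda^\#(\mu)}\big|,\qquad\|N_2\|\ge c\,\big|\sigma_2\Lambda^\#(\mu)+\mu^\nu\overline{\Lambda(\mu)}\big|.\tag{18}$$

For real $\mu>0$, all terms are positive. This proves (a).

For (b), we first show that $(\operatorname{Re}\mu,\operatorname{Im}\mu,\sigma_i)$ is locally a submersion at almost every plant having a nonreal smoother pole $\mu$.

*Step 1: reduction to one example.* Let $\Omega$ be the open set of triples that are minimal or have a Schur stable matrix $A$. It is connected, because $A\mapsto tA$ preserves minimality for $0<t\le1$ and the Schur stable triples form a star-shaped set. The solutions of (6) are analytic on $\Omega$.

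Let $\mathbb F$ be the field of quotients of real-analytic functions on $\Omega$. It is closed under differentiation and contains the entries of $M_i,H,G_i$. A nonzero element of $\mathbb F$ is defined and nonzero almost everywhere.

Fix $i$ and a real vector $b$, to be chosen in Step 2. Where the eigenvalues are simple, put

$$v_j=\operatorname{adj}(\mu_jI-M_i)\,b,\qquad\sigma_{jk}=\frac{v_j^\top G_iv_k}{v_j^\top Hv_k}.$$

Let $\Delta_{jk}$ be the sum of the squares of the $3\times3$ minors of the Jacobian of $(\mu_j,\mu_k,\sigma_{jk})$ with respect to $(A,B,C)$. By implicit differentiation, $\Delta_{jk}$ is a rational function of $\mu_j,\mu_k$ over $\mathbb F$. Hence the four symmetric expressions

$$\prod_{j,k}(\mu_j+\mu_k),\qquad\prod_{j\ne k}(\mu_j-\mu_k),\qquad\prod_{j\ne k}v_j^\top Hv_k,\qquad\prod_{j\ne k}\Delta_{jk}\tag{19}$$

belong to $\mathbb F$.

Where they are nonzero, no $\mu_j$ lies on the imaginary axis. For $\mu_k=\bar\mu_j\ne\mu_j$, we also have $v_k=\bar v_j$ and $\sigma_{jk}=\sigma_i$, so $\Delta_{jk}\ne0$ gives the required submersion. It remains to find one plant at which all four expressions are nonzero.

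*Step 2: the example.* After an orthogonal change of state coordinates, $x_0$ is a multiple of $\mathbf 1$. Take

$$A=\operatorname{diag}(\theta_1,\dots,\theta_n),\qquad B=[\mathbf 1,0],\qquad C^\top=[\sqrt\tau\,\mathbf 1,0],$$

with distinct $\theta_j\in(0,1)$. Then $W=c_0\mathbf 1\mathbf 1^\top$ with $c_0\ge1$. Let $D=[(1-\theta_j\theta_k)^{-1}]_{j,k}\succ0$. Cauchy's determinant formula shows that $D^{-1}$ has no zero entries.

By the implicit function theorem applied to (6), $X/\tau$ and $Y$ are analytic in $(\theta,\tau)$ near $\tau=0$, where they equal $D$ and $c_0D$. Therefore $M_1,\ M_2,\ \tau H,\ \tau^2G_1,\ G_2$ are analytic there, with respective values

$$DAD^{-1},\qquad A,\qquad D^{-1},\qquad c_0^{-1}D^{-3},\qquad c_0D.$$

The limiting eigenvectors are the columns of $D$ for $i=1$, and the columns of $I$ for $i=2$. Choose $b$ with nonzero coordinates in both bases.

Then $\mu_j=\theta_j+O(\tau)$. Both $1/\sigma_{jk}$ for $i=1$ and $\sigma_{jk}$ for $i=2$ are analytic and equal

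$$\tau c_0D_{jk}/(D^{-1})_{jk}+O(\tau^2).$$

The Jacobian with respect to $(\theta_j,\theta_k,\tau)$ is thus nonsingular for small $\tau>0$. All quantities here are real, so $\Delta_{jk}>0$. The other three expressions in (19) are also nonzero.

*Step 3: the exceptional set.* Fix $\mu\in\mathbb C_+$. The real numbers $\sigma$ satisfying

$$\big|\sigma+\mu^\nu\overline{\Lambda^\#(\mu)}/\Lambda(\mu)\big|<\nu^{-2}$$

form a set of length at most $2\nu^{-2}$. By the Borel–Cantelli lemma and Fubini's theorem, the pairs $(\mu,\sigma)$ for which this happens infinitely often form a null subset of $\mathbb R^3$. The same holds with $\Lambda$ and $\Lambda^\#$ interchanged.

Preimages of null sets under submersions are null. A countable cover by neighborhoods from Step 1, together with (18) and (a), proves (b). ∎

**Lemma 4.3.** Fix $x_0,Q,R$. For almost every $(A,B,C,\rho)$,

$$\|K_\rho N_i\|\ge e^{-o(\nu)}\|N_i\|,\qquad i=1,2.$$

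*Proof.* Let $k_\rho$ be the first row of $K_\rho$. Consider the open set of triples that are minimal or have a Hurwitz matrix $A$. It is connected, because $A\mapsto A-tI$ preserves minimality and the Hurwitz triples form a connected set. On this set, the Wronskian in $\rho$ of the $n$ entries of $k_\rho$ is analytic in $(A,B,C,\rho)$.

For a chain of $n$ integrators from the first input to the first output, the optimal closed-loop poles are proportional to $\rho^{-1/(2n)}$. The entries of $k_\rho$ are the coefficients of the Hurwitz closed-loop polynomial. They are thus nonzero multiples of $\rho^{-j/(2n)}$, $1\le j\le n$, and their Wronskian is nonzero. The Wronskian is therefore nonzero almost everywhere.

Fix a plant and a value of $\rho$ at which it is nonzero. There are an interval $\mathcal I$ around that value and $c>0$ with the following property. For each real unit vector $x$, some derivative of $k_\rho x$ of order below $n$ has modulus at least $c$ throughout $\mathcal I$.

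We use the one-dimensional sublevel estimate [16]: if $|f^{(j)}|\ge c$ on an interval and $j\ge1$, the set where $|f|\le\delta$ has length at most $C_j(\delta/c)^{1/j}$. It follows that

$$\big|\{\rho\in\mathcal I:|k_\rho x|\le\nu^{-2n}\}\big|=O(\nu^{-2}),$$

uniformly in $x$.

The matrices $N_i$ do not depend on $\rho$. Whenever $N_i\ne0$, let $x$ be its longest column, normalized. The Borel–Cantelli lemma and Fubini's theorem complete the proof. ∎

The next lemma turns these estimates into a rate.

**Lemma 4.4.** Let $\mu\in\mathbb C_+$ be a smoother pole. Let $\Gamma$ be a constant matrix with $\|\Gamma N_i\|\ge e^{-o(\nu)}\|N_i\|$ for $i=1,2$. Suppose that

$$\|\Gamma\Psi_{\Lambda_\nu}(s)\|\le c(s)\,\mathcal E_\nu\qquad(s\in\mathbb C_+),$$

where $\mathcal E_\nu\ge1$ and $c(s)$ is continuous. Put $\ell=\liminf\nu^{-1}\log\mathcal E_\nu$.

(a) If (17) holds, then $\ell\ge g(\mu)$.

(b) If all roots of all $\Lambda_\nu$ lie in an annulus $\omega_0^{-1}\le|s|\le\omega_0$, then $\ell>0$.

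*Proof.* We first separate the two terms in the numerator of (12). Write $\det L(s)\,Z(s)=\sum_{j<2n}Z_js^j$. By Lemma 2.4(c), $[Z_0,\dots,Z_{2n-1}]$ has full row rank. Consider the matrix polynomial

$$\Pi(s)=\Gamma(N_1-s^\nu N_2)\sum_{j<2n}Z_js^j=\Lambda(s)\det L(s)\,\Gamma\big(\Psi_\infty(s)-\Psi_\Lambda(s)\big).$$

Since $\det L\cdot\Psi_\infty$ is a polynomial, $\|\Pi(s)\|\le c_1(s)\mathcal E_\nu|\Lambda(s)|$ on $\mathbb C_+$, with $c_1$ continuous.

For $\nu\ge2n$, the coefficients $\Pi_j$ are $\Gamma N_1Z_j$ at the exponents $j<2n$ and $-\Gamma N_2Z_j$ at the exponents $\nu+j$. Fix $s\in\mathbb C_+$ and put $s_l=(1+1/\nu)^ls$ for $0\le l<4n$.

The values $\Pi(s_l)$ determine the $4n$ terms $\Pi_js^j$ through a Vandermonde system with nodes $(1+1/\nu)^j$. These nodes lie in $[1,e^2]$ and are at least $1/\nu$ apart. Lagrange interpolation gives

$$\max_j\|\Pi_js^j\|\le c\,\nu^{4n}\max_l\|\Pi(s_l)\|.$$

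Every root of $\Lambda$ is at distance at least $\operatorname{Re}s$ from $s$. Hence

$$|\Lambda(s_l)/\Lambda(s)|\le\big(1+|s_l-s|/\operatorname{Re}s\big)^\nu,$$

which is bounded in $\nu$. Combining these estimates yields, for each fixed $s\in\mathbb C_+$,

$$\|N_1\|+|s|^\nu\|N_2\|\le e^{o(\nu)}\mathcal E_\nu|\Lambda(s)|.\tag{20}$$

For (a), assume $\ell<\infty$ and pass to a subsequence attaining it. Put $\lambda_\nu=\min(|\Lambda(\mu)|,|\Lambda^\#(\mu)|)$ and

$$h_\nu(s)=\frac1\nu\log\frac{|\Lambda(s)|}{\lambda_\nu}.$$

Along a further subsequence, one fixed point $s_*\in\{\mu,1/\mu\}$ satisfies $h_\nu(s_*)=\log^+|s_*|$. The functions $h_\nu$ are harmonic on $\mathbb C_+$, with $|\nabla h_\nu(s)|\le1/\operatorname{Re}s$. A subsequence therefore converges locally uniformly to a harmonic function $h$. By (17) and (20),

$$h(s)+\ell\ge\log^+|s|\qquad(s\in\mathbb C_+).$$

For $\delta>0$, the function $h(s+\delta)+\ell$ is nonnegative, harmonic and continuous up to the imaginary axis. It dominates the Poisson integral of its boundary values, and hence dominates $\mathcal P(s)$. Let $\delta\to0$ and evaluate at $s_*$. Equation (10) gives $\ell\ge g(\mu)$.

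For (b), equation (16) gives

$$\|N_1\|+\|N_2\|\ge c\big(|\Lambda(\mu)|+|\Lambda^\#(\mu)|\big).$$

Put $\mu'=\mu-\frac12\operatorname{Re}\mu$. Applying (20) at $\mu'$ and $1/\mu'$ gives

$$\|N_1\|+\|N_2\|\le e^{o(\nu)}\mathcal E_\nu\big(|\Lambda(\mu')|+|\Lambda^\#(\mu')|\big).$$

Each root $\lambda$ of $\Lambda$ or $\Lambda^\#$ has $\operatorname{Re}\lambda<0$ and $|\lambda|\le\omega_0$. Thus

$$\frac{|\mu-\lambda|^2}{|\mu'-\lambda|^2}\ge1+\frac{3(\operatorname{Re}\mu)^2}{4(1+\omega_0)^2}.$$

Multiplying over the $\nu$ roots proves $\ell>0$. ∎

The first consequence concerns individual plants and has no exceptional set.

**Theorem 4.5.** Let $\mu\in\mathbb C_+$ be a smoother pole.

(a) If the filter poles stay in a fixed annulus $\omega_0^{-1}\le|s|\le\omega_0$, then $\|\Psi_{\Lambda_\nu}\|_2$ grows at least exponentially.

(b) If $\mu$ is real, then every filter sequence satisfies $\|\Psi_{\Lambda_\nu}\|_2\ge e^{\nu g(\mu)-o(\nu)}$. If also $\operatorname{rank}B=n$, then for every $\rho$,

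$$\mathcal J(\Lambda_\nu)\ge e^{2\nu g(\mu)-o(\nu)},\qquad r(\Lambda_\nu)\le e^{-\nu g(\mu)+o(\nu)}.$$

*Proof.* The Cauchy–Schwarz inequality in the time domain gives $\|\Psi_\Lambda(s)\|\le c\|\Psi_\Lambda\|_2/\sqrt{\operatorname{Re}s}$ on $\mathbb C_+$. Apply Lemmas 4.2(a) and 4.4 with $\Gamma=I$ and $\mathcal E_\nu=1+\|\Psi_{\Lambda_\nu}\|_2$. This proves the assertions about $\Psi_{\Lambda_\nu}$.

Since $PBK=\rho K^\top RK$, the matrices $BK$ and $K$ have the same kernel. Thus (14) gives, on $\mathbb C_+$,

$$\|K\Psi_\Lambda(s)\|\le c\sqrt{\frac{\mathcal J(\Lambda)}{\operatorname{Re}s}},\qquad\|K\Psi_\Lambda(s)\|\le c\,(1+|s|)\Big(1+\frac1{r(\Lambda)}\Big).\tag{21}$$

If $\operatorname{rank}B=n$, then $K$ is injective. Apply Lemma 4.4(a) with $\Gamma=K$, first with $\mathcal E_\nu=1+\sqrt{\mathcal J(\Lambda_\nu)}$ and then with $\mathcal E_\nu=1+1/r(\Lambda_\nu)$. ∎

The main result covers all dimensions and nonreal smoother poles.

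**Theorem 4.6.** Fix $n,m,p$, the training state $x_0$, the weights $Q,R\succ0$, and any sequence of filters $\Lambda_\nu$. For almost every $(A,B,C,\rho)$, one of the following alternatives holds under Assumption 2.2.

(a) $g_*<0$. With Butterworth filters, the excess cost converges and the stability radius stays bounded away from zero.

(b) $g_*>0$, and

$$\liminf_{\nu\to\infty}\frac{\log\mathcal J(\Lambda_\nu)}{\nu}\ \ge\ 2g_*=\lim_{\nu\to\infty}\frac{\log\mathcal J(\beta_\nu)}{\nu},$$

$$\limsup_{\nu\to\infty}\frac{\log r(\Lambda_\nu)}{\nu}\ \le\ -g_*=\lim_{\nu\to\infty}\frac{\log r(\beta_\nu)}{\nu}.$$

*Proof.* Exclude the nonminimal plants and the null sets of Lemmas 4.2(b) and 4.3, for both sequences $\Lambda_\nu$ and $\beta_\nu$. No smoother pole then lies on the imaginary axis, so $g_*\ne0$. If $g_*<0$, use Theorem 4.1(a).

If $g_*>0$, choose $\mu$ with $g(\mu)=g_*$. The estimates (21) hold for every $B$. Lemma 4.4(a) with $\Gamma=K$ therefore gives the two inequalities, for both sequences. Theorem 4.1(b) gives the reverse inequalities for $\beta_\nu$. ∎

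**Remark 4.7.** The null set may depend on the filter sequence. This order of quantifiers matches model-free design, where the filters are chosen without knowing the plant. Theorem 4.5 also covers filters tuned to the plant.

## 5 Further Discussion

**The limiting observer.** Put $\Phi(s)=(sI-A)^{-1}W(s^{-1}I-A^\top)^{-1}$. Equation (7) gives

$$\Psi_\infty=(I-OC)(sI-A)^{-1},\qquad O=\Phi C^\top(I+C\Phi C^\top)^{-1}.$$

This is the error of an observer whose transfer matrix from $y$ is $O$. The formula for $O$ is that of the noncausal Wiener smoother for (11), with process noise covariance $W$ and unit measurement noise. Its shift variable has become the Laplace variable. In Theorem 4.1(a), this function is stable in continuous time, and the learned error converges to its error. The training state enters as an extra noise direction, through $W=BB^\top+x_0x_0^\top$.

**Which plants are affected.** Both alternatives occur on open sets in every dimension. If $A$ is Hurwitz and $C$ is sufficiently small, the roots of $\det L$ are close to the eigenvalues of $A$ and their reciprocals, so $g_*<0$. If $\det(-A)<0$, then $\det(-M_2)<0$, so a smoother pole is real and positive.

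Stability of the plant is not enough. For a scalar transfer function $G$ and $x_0=0$,

$$\det L(s)=\det(sI-A)\det(I-sA^\top)\big(1+G(s)G(1/s)\big).$$

For $G(s)=(10s-5)/((s+1)(s+2))$, the last factor is $-1/27$ at $s=1/4$ and is positive at $s=1$. This stable plant therefore has a smoother pole in $(1/4,1)$.

**A bound for all plants.** The coefficients of $\beta_\nu$ are positive, so $g(\mu)\le g(|\mu|)$. Hence $e^{2g_*}<e^{4\mathsf G/\pi}\approx3.21$, where $\mathsf G$ is Catalan's constant. The same number governs the best conditioning of positive definite Hankel matrices [17], another problem that compares polynomials on a line and on the unit circle.

**Cause and remedy.** Suppose $\Lambda=\Lambda_1\Lambda_2$, where $\Lambda_1$ is a filter of order $n$. Since $s^k/\Lambda_1=s^k\Lambda_2/\Lambda$, the controller learned with $\Lambda_1$ is also a static feedback of the larger filter state. It agrees with (5) on the training data, and its excess cost does not depend on $\Lambda_2$. The growth therefore comes from the way the orthogonal projection extends the gain outside the data. It can be avoided by reading off $n=\operatorname{rank}E_0-(m+1)\nu$ and repeating the design at order $n$.

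## 6 Numerical Example

Take $A=B=C=Q=R=\rho=1$ and $x_0=0$. Then $K=1+\sqrt2$, $X=Y=\varphi=(1+\sqrt5)/2$, and $\mu=\varphi^{-2}\approx0.382$. Equation (12) becomes

$$\Psi_\Lambda(s)=\frac1{s^2-3s+1}\left(s-1+\frac{N_1-s^\nu N_2}{\Lambda(s)}\right).$$

Use the filter poles $-2,-3,\dots,-(\nu+1)$, which continue the pattern of the multi-output example in [1].

For $\nu=1$, equation (13) gives $N_1=3$ and $N_2=4$. Thus $\Psi_\Lambda=1/(s+2)$, the usual Luenberger error, and $\mathcal J=K^2/4\approx1.46$.

For $\nu=10$,

$$N_2>\varphi\prod_{k=2}^{11}(1+k\mu)>2.45\times10^5,\qquad0<N_1<\Lambda(40)<4.43\cdot40^{10}.$$

Hence $|\Psi_\Lambda(40)|>37$, and

$$\mathcal J\ge80K^2|\Psi_\Lambda(40)|^2>6\times10^5.$$

For comparison, the optimal cost from a unit initial state is about $2.41$.

By Theorems 4.1 and 4.5(b), the infimum over all stable filters satisfies

$$\lim_{\nu\to\infty}\Big(\inf_{\deg\Lambda=\nu}\mathcal J(\Lambda)\Big)^{1/\nu}=e^{2g(\mu)}\approx1.614.$$

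If instead $A=-1$, then $\mu=-\varphi^{-2}$. Butterworth filters now give $\Psi_{\beta_\nu}\to(s+1)/(s^2+3s+1)$, and the excess cost converges to $(\sqrt2-1)^2/3\approx0.057$.

## 7 Conclusion

In companion coordinates, the QR projection of the substitute state selects an observer through a discrete-time smoothing problem. For almost every problem, the poles of that smoother decide whether the order can be overestimated at bounded cost. When it cannot, they give the best exponential growth rate, and unit Butterworth filters attain it without knowledge of the plant. The effect occurs with exact data and exact arithmetic, and it is invisible from the training initial state.

The analysis does not cover noisy data, or other initializations of the replica when $x_0\ne0$. The upper bound also excludes smoother poles on the imaginary axis.
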